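# Differential Privacy of Gibbs Posteriors without Logarithmic Sobolev Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs posterior with a convex Lipschitz loss and a strongly log-concave prior is $(\varepsilon,\delta)$-differentially private, even when the loss is unbounded. Minami, Arai, Sato and Nakagawa derived this from a Gaussian-type tail bound for the log-density ratio. Their proof uses a logarithmic Sobolev inequality, a concentration theorem, an estimate of the Kullback–Leibler divergence and a smoothing argument. In this paper, we obtain the same bound, with the same constants, by integrating one pointwise inequality and applying Markov's inequality. The integration step is the Prékopa–Leindler inequality, whose short proof is included. The argument uses no derivatives and needs only basic Lebesgue integration. It also covers strongly convex losses on a convex domain.

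## 1 Introduction

Differential privacy asks that the output distribution of a randomized estimator change little when one record of the dataset is replaced. A standard way to randomize an estimator is to draw the parameter from a distribution that favors small empirical risk. Given a dataset $D=(x_1,\dots,x_n)$, a loss $\ell$, a prior density $\pi$ and $\beta>0$, the *Gibbs posterior* $G_{\beta,D}$ is the probability measure on $\Theta\subset\mathbb R^d$ with density

$$
G_\beta(\theta\mid D)\ \propto\ \exp\Big(-\beta\sum_{i=1}^n\ell(\theta,x_i)\Big)\pi(\theta). \tag{1}
$$

The classical analysis of this mechanism [13] needs a uniform bound on differences of losses. The main theorem of Minami et al. ([14], Theorem 7) replaces that bound by convexity and Lipschitz continuity.

Their proof separates two questions about the log-density ratio $Z$ of adjacent posteriors: how large its mean is, and how far it deviates from its mean. We show that the mean need not be considered at all. The theorem is a direct consequence of the following statement, which we prove from first principles in Section 4.

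**Claim 1.** Let $p,q$ be positive probability densities on a convex set $\Theta\subset\mathbb R^d$. Suppose that $-\log p$ is $m$-strongly convex and that $Z:=\log(p/q)$ is $K$-Lipschitz. Put $\rho:=K^2/(2m)$. Then

$$
\int_\Theta e^{\lambda Z}\,p\ \le\ e^{\lambda(1+\lambda)\rho}\qquad\text{for all }\lambda>0. \tag{2}
$$

The idea is to pair the integrand $pe^{\lambda Z}$ with the other density $q=pe^{-Z}$, whose integral is known to be one. Evaluate the first at $u$ and the second at $v$. In a suitably weighted geometric mean of the two values, $Z$ occurs only through $Z(u)-Z(v)$, which is exactly what the Lipschitz condition controls. This simplifies the analysis in three respects (see also Table 1).

- (No concentration theorem) We use no logarithmic Sobolev inequality (LSI), isoperimetric theorem or diffusion process. Our only lemma is proved by comparing lengths of sets on the real line.
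- (No centering) The normalizing constants cancel in $Z(u)-Z(v)$. Hence neither they nor the Kullback–Leibler (KL) divergence need a separate estimate.
- (No smoothing) Nothing is differentiated. Nonsmooth losses such as the hinge loss, and domains with a boundary, need no extra argument.

Table 1: Routes to the tail bound. The works [9, 10, 4] also give the optimal Gaussian trade-off curve, which is a stronger conclusion than the one considered here.

| | Underlying tool | Further steps |
|---|---|---|
| Minami et al. [14] | Bakry–Émery criterion [1] and Herbst's argument | KL bound from LSI, mollification, weak limit |
| Gopi, Lee and Liu [9] | Gaussian isoperimetry for strongly log-concave measures | Trade-off curve, conversion to moments, Markov |
| Gopi et al. [10] | Localization theorem | One-dimensional comparison, conversion to moments, Markov |
| Bok, Su and Altschuler [4] | Convergence of the Langevin algorithm | Privacy of the iterates, passage to the limit, conversion to moments, Markov |
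| Zhou and Liu [17] | Sub-Gaussian concentration for strongly log-concave measures | Two centered moment bounds, Markov |
| This paper | Lemma 8 (proved here) | One pointwise inequality, Markov |

### 1.1 Related work

Inequality (2) is a bound on Rényi divergences, as used in concentrated and Rényi differential privacy [6, 15], and the passage from it to a tail bound is standard. The inequality itself is known. Geumlek et al. [8] gave a bound of this form for Bayesian logistic regression. Gopi, Lee and Liu ([9], Corollary 4.3) proved it for two strongly log-concave densities. Our contribution is the proof.

The shortest earlier route we know is that of Zhou and Liu [17], who apply it to generalized linear models with Gaussian priors. They express the Rényi divergence through two exponential moments and bound both by sub-Gaussian concentration about the mean. The difficulty then lies in the concentration theorem, which is needed with its sharp constant.

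Combining the Prékopa–Leindler inequality [11, 16] with strong convexity is an idea of Maurey [12], developed by Bobkov and Ledoux [3]. Bobkov, Gentil and Ledoux [2] related it to comparisons between exponential moments of different orders, and (2) is such a comparison between the orders $\lambda$ and $-1$. These works are the closest to ours in method. They could also supply the concentration theorem for the route of [17]. One would pass from Prékopa–Leindler to an infimum-convolution inequality, take a limit in the interpolation weight to reach the sharp centered bound, and then use that bound twice. Taking the adjacent posterior as the second function removes these intermediate steps: a single application, with a fixed weight, already gives (2).

### 1.2 Notations

Throughout, $\Theta\subset\mathbb R^d$ is convex with nonempty interior, and all sets and functions are Borel. We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. Integrals are with respect to Lebesgue measure, and Lipschitz constants are taken positive. For $m>0$, we call $U:\Theta\to\mathbb R$ *$m$-strongly convex* if

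$$
U((1-t)u+tv)\le(1-t)U(u)+tU(v)-\frac m2\,t(1-t)\|u-v\|^2 \tag{3}
$$

for all $u,v\in\Theta$ and $t\in[0,1]$. Equivalently, $U-\frac m2\|\cdot\|^2$ is convex, which holds in particular when $\nabla^2U\succeq mI$. Since a convex function has an affine minorant, $e^{-U}$ is then integrable. Thus (1) is well defined under each of the assumptions below.

## 2 Differential privacy and the log-density ratio

In this section, we recall why a tail bound is enough for privacy. Datasets $D,D'\in\mathcal X^n$ are *adjacent* if they differ in exactly one entry.

**Definition 2** (Differential privacy). A family $(P_D)_{D\in\mathcal X^n}$ of probability measures on $\Theta$ is $(\varepsilon,\delta)$-differentially private if $P_D(A)\le e^\varepsilon P_{D'}(A)+\delta$ for all adjacent $D,D'$ and all $A\subset\Theta$.

Suppose that the measures have positive densities, and let $Z=\log(\mathrm dP_D/\mathrm dP_{D'})$. Splitting $A$ according to whether $Z<\varepsilon$ gives

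$$
P_D(A)\le e^\varepsilon P_{D'}(A)+P_D\{Z\ge\varepsilon\}. \tag{4}
$$

It therefore suffices to bound the last term by $\delta$.

## 3 Differential privacy of Gibbs posteriors

In this section, we state the consequences of Claim 1 for the mechanism (1).

### 3.1 Convex and Lipschitz loss

**Assumption 3.**

(i) The parameter space is $\Theta=\mathbb R^d$.

(ii) Each $\ell(\cdot,x)$, $x\in\mathcal X$, is convex and $L$-Lipschitz.

(iii) The function $-\log\pi$ is $m_\pi$-strongly convex.

**Theorem 4** (Minami et al. [14], Theorem 7). Suppose that Assumption 3 holds. For every $\beta>0$, all adjacent $D,D'$ and every $\varepsilon>2L^2\beta^2/m_\pi$,

$$
G_{\beta,D}\left\{\log\frac{\mathrm dG_{\beta,D}}{\mathrm dG_{\beta,D'}}\ge\varepsilon\right\}\le\exp\left(-\frac{m_\pi}{8L^2\beta^2}\Big(\varepsilon-\frac{2L^2\beta^2}{m_\pi}\Big)^2\right). \tag{5}
$$

The original statement also assumes that $\beta\le1$, that $\ell\ge0$, and that $-\log\pi$ is twice differentiable. Our proof does not use these conditions. Solving for $\beta$ gives the privacy guarantee.

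**Corollary 5.** Let $\varepsilon>0$ and $\delta\in(0,1)$. Under Assumption 3, the Gibbs posterior is $(\varepsilon,\delta)$-differentially private whenever

$$
\beta\le\frac1L\sqrt{\frac{m_\pi}{2}}\left(\sqrt{\varepsilon+\log(1/\delta)}-\sqrt{\log(1/\delta)}\right). \tag{6}
$$

### 3.2 Strongly convex loss

When the loss is strongly convex, every record adds curvature, and the bound improves with $n$.

**Assumption 6.** On the convex set $\Theta$, each $\ell(\cdot,x)$ is $L$-Lipschitz and $m_\ell$-strongly convex, and $-\log\pi$ is $m_\pi$-strongly convex.

**Theorem 7.** Under Assumption 6, the conclusion of Theorem 4 holds with $m_\pi$ replaced throughout by $nm_\ell\beta+m_\pi$.

Theorem 10 of [14] treats the case where $\Theta$ is a ball, under further conditions on its radius and on the posterior mean. In place of $2L^2$ it has the constant $2CL^2(1+\log(\alpha^2/(\alpha^2-1)))$, where $\alpha>1$ and $C$ is an unspecified universal constant. Since $(\varepsilon-\rho)^2/(4\rho)$ decreases in $\rho\in(0,\varepsilon)$, our Theorem 7 implies that result with $C=1$. The improved constant also follows from [9].

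### 3.3 Example: Linear loss

The short argument loses nothing in (2). Take $\Theta=\mathbb R$, $\mathcal X=[-L,L]$, $\ell(\theta,x)=-x\theta$ and the prior $N(0,1/m_\pi)$. Then $G_{\beta,D}=N(\beta\sum_ix_i/m_\pi,\,1/m_\pi)$. Let $D'$ be obtained by changing one entry from $L$ to $-L$, so that $K=2\beta L$ and $\rho=2L^2\beta^2/m_\pi$. Under $G_{\beta,D}$, the log-density ratio has law $N(\rho,2\rho)$. Hence (2) is an equality for every $\lambda>0$.

## 4 Proofs

In this section, we prove all the statements above. We begin with the Prékopa–Leindler inequality. The proof is the classical one by level sets (see [5, 7]), given in full so that no part of the work is left to a citation.

**Lemma 8** (Prékopa and Leindler). Let $t\in(0,1)$, and let $f,g,h:\mathbb R^d\to[0,\infty)$ satisfy

$$
f(u)^{1-t}g(v)^t\le h((1-t)u+tv)\qquad\text{for all }u,v\in\mathbb R^d. \tag{7}
$$

Then $(\int f)^{1-t}(\int g)^t\le\int h$, with the convention $0\cdot\infty=0$.

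*Proof.* Condition (7) is preserved if we cap all three functions at $N$ and set them to zero outside the cube $[-N,N]^d$. By monotone convergence, we may therefore assume that they are bounded and have bounded support.

Let $d=1$. There is nothing to prove if $f$ or $g$ vanishes identically. Otherwise, divide $f$, $g$ and $h$ by $\sup f$, $\sup g$ and $(\sup f)^{1-t}(\sup g)^t$ respectively, so that $\sup f=\sup g=1$. Fix $s\in(0,1)$, and take nonempty compact sets $A\subset\{f>s\}$ and $B\subset\{g>s\}$. By (7), the two sets

$$
(1-t)A+t\min B\qquad\text{and}\qquad(1-t)\max A+tB
$$

are contained in $\{h>s\}$. They lie on opposite sides of their common point $(1-t)\max A+t\min B$, so $|\{h>s\}|\ge(1-t)|A|+t|B|$. Taking the supremum over $A$ and $B$ gives

$$
|\{h>s\}|\ge(1-t)\,|\{f>s\}|+t\,|\{g>s\}|.
$$

Integrating over $s\in(0,1)$ and using the arithmetic–geometric mean inequality, we get

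$$
\int h\ \ge\ (1-t)\int f+t\int g\ \ge\ \Big(\int f\Big)^{1-t}\Big(\int g\Big)^t.
$$

Let $d>1$, and let $\bar f,\bar g,\bar h$ be the functions on $\mathbb R^{d-1}$ obtained by integrating out the last coordinate. For fixed $u,v\in\mathbb R^{d-1}$, the functions $f(u,\cdot)$, $g(v,\cdot)$ and $h((1-t)u+tv,\cdot)$ satisfy (7) on the line. By the case $d=1$, the functions $\bar f,\bar g,\bar h$ therefore satisfy (7) on $\mathbb R^{d-1}$. Induction on $d$ and Fubini's theorem complete the proof. $\square$

*Proof of Claim 1.* Put $t=\lambda/(1+\lambda)$, so that $(1-t)\lambda=t$. Define

$$
f=pe^{\lambda Z},\qquad g=q=pe^{-Z},\qquad h=e^{\lambda\rho}p
$$

on $\Theta$, and extend them by zero. We check (7), which is trivial unless $u,v\in\Theta$. In that case, write $w=(1-t)u+tv\in\Theta$ and $r=\|u-v\|$. Then

$$
\begin{aligned}
f(u)^{1-t}g(v)^t
&=p(u)^{1-t}p(v)^t\,e^{t(Z(u)-Z(v))}\\
&\le p(w)\exp\Big(-\frac m2\,t(1-t)r^2+tKr\Big)\\
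&\le p(w)\exp\Big(\frac{t}{1-t}\cdot\frac{K^2}{2m}\Big)=h(w).
\end{aligned} \tag{8}
$$

The first inequality uses (3) for $-\log p$ and the Lipschitz property of $Z$. The second maximizes the quadratic in $r$. Since $\int g=1$ and $\int h=e^{\lambda\rho}$, Lemma 8 gives $(\int f)^{1/(1+\lambda)}\le e^{\lambda\rho}$, which is (2). $\square$

*Proof of Theorems 4 and 7.* Let $p$ and $q$ be the densities of $G_{\beta,D}$ and $G_{\beta,D'}$, where $D'$ has $x_j'$ in place of $x_j$. By (1),

$$
-\log p=\beta\sum_{i=1}^n\ell(\cdot,x_i)-\log\pi+\text{const},\qquad
Z=\log\frac pq=\beta\big(\ell(\cdot,x_j')-\ell(\cdot,x_j)\big)+\text{const}.
$$

Thus $-\log p$ is $m$-strongly convex, with $m=m_\pi$ under Assumption 3 and $m=nm_\ell\beta+m_\pi$ under Assumption 6. In both cases $Z$ is $2\beta L$-Lipschitz, so Claim 1 applies with $\rho=2L^2\beta^2/m$. For $\varepsilon>\rho$, Markov's inequality with $\lambda=(\varepsilon-\rho)/(2\rho)>0$ yields

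$$
G_{\beta,D}\{Z\ge\varepsilon\}\le e^{-\lambda\varepsilon+\lambda(1+\lambda)\rho}=\exp\Big(-\frac{(\varepsilon-\rho)^2}{4\rho}\Big). \tag{9}
$$

As $1/(4\rho)=m/(8L^2\beta^2)$, this is the asserted bound. $\square$

*Proof of Corollary 5.* With $\rho=2L^2\beta^2/m_\pi$, condition (6) is equivalent to $\varepsilon-\rho\ge2\sqrt{\rho\log(1/\delta)}$. Hence $\varepsilon>\rho$, and the right-hand side of (9) is at most $\delta$. The conclusion follows from (4). $\square$

## References

[1] D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 1985.

[2] S. G. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *Journal de Mathématiques Pures et Appliquées*, 80(7):669–696, 2001.

[3] S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10:1028–1052, 2000.

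[4] J. Bok, W. Su, and J. M. Altschuler. Shifted interpolation for differential privacy, 2024. arXiv:2403.00278.

[5] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

[6] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

[7] R. J. Gardner. The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society*, 39:355–405, 2002.

[8] J. Geumlek, S. Song, and K. Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. In *NIPS*, 2017.

[9] S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism, 2022. arXiv:2203.00263.

[10] S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Private convex optimization in general norms, 2022. arXiv:2207.08347.

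[11] L. Leindler. On a certain converse of Hölder's inequality II. *Acta Scientiarum Mathematicarum (Szeged)*, 33:217–223, 1972.

[12] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[14] K. Minami, H. Arai, I. Sato, and H. Nakagawa. Differential privacy without sensitivity. In *NIPS*, 2016.

[15] I. Mironov. Rényi differential privacy. In *CSF*, 2017.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

[17] R. Zhou and F. Liu. On inherent privacy of posterior sampling: A unified Rényi-divergence framework, 2026. arXiv:2610.19573.
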